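# How Many Witnesses? The Limits of Kernel Multiaccuracy, Multicalibration and Outcome Indistinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel multiaccuracy corrects a predictor along its witness function, the element of an RKHS ball most correlated with its errors. We determine how much can be achieved with $T$ rounds of witness computations, used in any way. For multiaccuracy, we find the exact minimax error for every $T$. For multicalibration, the optimal error is $\Theta(1/(T\sqrt{1+sT}))$ when identical individuals may receive predictions of average variance $s$. The fastest rate therefore requires arbitrary predictions. For outcome indistinguishability, the optimal error is $\Theta(T^{-7/6})$, and the hard kernel is built from a martingale that never returns to a value it has left.

## 1 Introduction

A classifier that is accurate on average can fail on a subpopulation that nobody thought to name. Multi-group fairness addresses this by requiring its errors to be nearly uncorrelated with a large class of tests [3, 4, 5].

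Long's thesis [1, Ch. 3], based on [2], takes this class to be the unit ball of a reproducing kernel Hilbert space (RKHS). The worst test, called the *witness function*, has a closed form, and the KMAcc algorithm makes one correction along it. The thesis also expresses multiaccuracy, multicalibration and outcome indistinguishability (OI) as integral probability metrics, and leaves a multicalibration algorithm from this viewpoint open. A separate chapter argues that *arbitrariness* should be measured alongside fairness and accuracy.

We ask how far the witness approach can be taken:

> *What error can be guaranteed after $T$ rounds of witness computations?*

The answer separates the three notions, and for multicalibration it depends on arbitrariness.

| Goal | Optimal error | Rounds for error $\alpha$ |
|---|---|---|
| Multiaccuracy, from $L^2$ error $R$ | $R\kappa_T\sim R/\sqrt{2T^3}$ | $\Theta((R/\alpha)^{2/3})$ |
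| Multicalibration, randomized | $\Theta(T^{-3/2})$ | $\Theta(\alpha^{-2/3})$ |
| OI, randomized | $\Theta(T^{-7/6})$ | $\Theta(\alpha^{-6/7})$ |
| Multicalibration, no arbitrariness | $\Theta(T^{-1})$ | $\Theta(\alpha^{-1})$ |

### 1.1 Our Contributions

1. We compute the minimax multiaccuracy error exactly. An iterated and averaged KMAcc attains it with one witness per round (Theorem 1).
2. We prove a tight three-way trade-off among multiaccuracy, calibration and arbitrariness. A multicalibration algorithm with polynomially many queries attains it (Theorem 2).
3. We show that the optimal exponent for kernel OI is $7/6$ (Theorem 3).

The lower bounds allow any finite number of witnesses per round, free label statistics, and any nonlinear post-processing.

### 1.2 Related Literature

**Boosting.** The standard guarantee after $T$ boosting updates has order $T^{-1/2}$ [3–6]. The same order was recently proved for multicalibration gradient boosting [7], with faster convergence under extra smoothness assumptions. Bounds for a conditional multiaccuracy oracle appear in [8], and kernel OI is studied online in [9]. We count a different resource, namely rounds of access to the kernel.

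**Matrix-vector complexity.** Kernel multiaccuracy is a constrained least-squares problem with a trace-bounded operator. The order $\alpha^{-2/3}$ is known for such problems [10, Theorem 1.5], with lower bounds up to logarithms [11]. The new part of Theorem 1 is its exact value. Chain-shaped hard instances go back to Nemirovsky and Nesterov [12, 13]. Retaining all past constraints is the idea of totally corrective boosting [14], and our averaging step is residual smoothing [15]. We know of no earlier counterpart of Theorem 2 or 3.

**Randomized predictors.** Randomization is unnecessary for sample-optimal multicalibration [16], but it does affect the sample complexity of calibrated multiaccuracy [17]. Our separation holds with exact population information.

### 1.3 Notation

Let $X\in\mathcal X$, $Y\in\{0,1\}$ and $f^*(x)=\mathbb E[Y\mid X=x]$. A predictor is a function $\mathcal X\to[0,1]$, and $f$ denotes the base predictor. A randomized predictor is a random variable $G\in[0,1]$ that is independent of $Y$ given $X$. All functions are measurable.

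A kernel is given by a feature map $\Phi:\mathcal X\times[0,1]\to\mathcal H$ into a separable Hilbert space, with $\|\Phi\|\le1$. For $c\in\mathcal H$, write $c(x,v)=\langle c,\Phi(x,v)\rangle$. The unnormalized witness of $G$ and its error are
$$w(G)=\mathbb E[(Y-G)\Phi(X,G)],\qquad \gamma(G)=\|w(G)\|=\sup_{\|c\|\le1}\mathbb E[(Y-G)c(X,G)].$$
This is the OI error against distinguishers $D$ for which $D(\cdot,\cdot,1)-D(\cdot,\cdot,0)$ lies in the unit ball.

Call the kernel *score-free* if $\Phi$ does not depend on $v$. Then $\gamma$ is the kernel multiaccuracy error of [1], and we also define
$$\mathrm{MC}(G)=\sup_{c,\tau}\mathbb E[\tau(G)c(X)(Y-G)],\qquad \mathrm{MSCE}(G)=\mathbb E\big(\mathbb E[Y\mid G]-G\big)^2,$$
$$\mathrm{Arb}(G)=\mathbb E\operatorname{Var}\big(G\mid \Phi(X),f(X),f^*(X)\big).$$
In the multicalibration error MC, $|\tau|\le1$, and $c$ lies in the unit ball or is the constant $1$. Thus MC bounds both $\gamma$ and the mean-squared calibration error MSCE.

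Arb measures variation among individuals with the same kernel features, base score and true risk. It captures the variance across seeds studied in [1, Ch. 2], as well as dependence on irrelevant identifiers.

## 2 Problem Formulation

**Definition 1 (Learner).** A learner knows $P_X$ and $f$. It accesses $f^*$ and $\Phi$ through two kinds of query.

- A *statistic* specifies a bounded $h$ and returns $\mathbb E[h(X)Y]$.
- An *audit* specifies a predictor $g$ and a bounded weight $q$. It returns the function $w(\cdot,\cdot)$, where $w=\mathbb E[q(X)(Y-g(X))\Phi(X,g(X))]$.

A $T$-round learner submits $T$ batches of audits and may request statistics adaptively at any time. It makes finitely many queries whatever the answers, may use a random seed with finitely many values, and outputs a randomized predictor $G$.

We include the seed in the randomness of $G$. By convexity, lower bounds on $\gamma(G)$ also bound the mean error over seeds. The inner product of two audit answers can be computed from one statistic. Population KMAcc, with or without isotonic calibration, is a one-round learner.

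Our lower bounds use instances that reveal themselves one step per round.

**Definition 2 (Opaque template).** A template consists of a finite probability space $(\Omega,\mu)$, successively finer partitions $\mathcal F_0=\{\Omega\},\mathcal F_1,\dots,\mathcal F_T$, a function $p:\Omega\to[0,1]$, and features $\varphi:\Omega\times[0,1]\to\mathbb R^d$ of norm at most one. Put
$$u_A(v)=\mathbb E_\mu[\mathbf 1_A\,(p-v)\,\varphi(\cdot,v)].$$
The template is *opaque* if, for all $t<T$, $A\in\mathcal F_t$ and $v,v'$, the function $\langle u_A(v),\varphi(\cdot,v')\rangle$ is constant on each cell of $\mathcal F_{t+1}$.

A *realization* takes $X$ uniform on $[0,1]$ and a map $\pi$ with $\pi(X)\sim\mu$. It sets $f^*=p\circ\pi$ and $\Phi(x,v)=\varphi(\pi(x),v)$.

**Lemma 1.** Fix an opaque template, a constant base predictor and a bounded $\psi:\Omega\times[0,1]\to\mathbb R$. Let $\bar\psi(\cdot,v)=\mathbb E_\mu[\psi(\cdot,v)\mid\mathcal F_T]$. For every $T$-round learner there is a realization on which
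$$\mathbb E\,\psi(\pi(X),G)=\mathbb E\,\bar\psi(\pi(X),G).$$

*Proof.* Run all seeds side by side, merging their batches. We construct $\pi$ while answering. After round $t$, we have fixed only the cell $\pi_t(x)\in\mathcal F_t$ that will contain $\pi(x)$. We keep a finite list of bounded functions on $[0,1]$, initially the constant $1$.

We use Lyapunov's theorem in the following form [18]. Given finitely many integrable functions and a finite probability vector $(\theta_j)$, any measurable $S\subseteq[0,1]$ has a partition $(S_j)$ with $\int_{S_j}h=\theta_j\int_Sh$ for each given $h$.

To refine $\pi_t$ to $\pi_{t+1}$, and finally $\pi_T$ to $\pi$, split every set $\{\pi_t=A\}$ in this way, using all listed functions and the conditional $\mu$-probabilities. Then $\pi(X)\sim\mu$. Moreover, if we list the coordinates of all $F(\cdot,\omega)$ while $\pi_t$ is current, then
$$\mathbb E F(X,\pi(X))=\mathbb E\sum_\omega\mu(\omega\mid\pi_t(X))\,F(X,\omega).\tag{1}$$
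The right side is already determined at that time.

Answer a statistic by (1) with $F=h(x)p(\omega)$. For an audit in round $t+1$, use $F=q(x)(p(\omega)-g(x))\varphi(\omega,g(x))$. The resulting $w$ is a weighted integral of vectors $u_A(v)$ with $A\in\mathcal F_t$. By opacity, $w(x,v')$ depends on $x$ only through $\pi_{t+1}(x)$. We can therefore list the whole batch, refine once, and answer it.

When the learner stops, apply (1) to $F(x,\omega)=\mathbb E[\psi(\omega,G)\mid X=x]$. ∎

Our upper bounds average orthogonal errors. For nonnegative $a=(a_t)$, let $H(a)=(\sum_ta_t^{-2})^{-1/2}$, interpreted as zero if some $a_t=0$.

**Lemma 2.** If $n$ orthogonal vectors have norms at most $a_t$, their convex combination with weights proportional to $a_t^{-2}$ has norm at most $H(a)\le n^{-3/2}\sum_ta_t$. If some $a_t=0$, put all the weight there.

*Proof.* The first bound is Pythagoras' theorem. The second is the inequality between the power means of orders $-2$ and $1$. ∎

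## 3 The Exact Limit of Kernel Multiaccuracy

For $a=(a_0,\dots,a_T)\ge0$, set $a_{T+1}=0$ and define
$$\Lambda(a)=\sum_{t=0}^T\sqrt{a_t^2+a_{t+1}^2},\qquad \kappa_T=\max\{H(a):\Lambda(a)\le1\}.$$

**Theorem 1 (Minimax multiaccuracy).** Let $T\ge1$ and $0<R\le1/2$. Over score-free instances with $\|f-f^*\|_2\le R$, the smallest worst-case error of a $T$-round learner is exactly $R\kappa_T$. Moreover,
$$\frac1{\sqrt{2(T+1)^3}}\le\kappa_T\le\frac1{\sqrt{2T^3}}.$$

The following algorithm is optimal. Its first step is the quadratic program behind KMAcc, with tolerance zero.

> **Algorithm 1.** Set $g_0=f$, and let $C_0$ be the set of all predictors.
>
> For $t=0,\dots,T-1$:
> 1. Obtain $w_t=w(g_t)$ and set $a_t=\|w_t\|$.
> 2. Set $C_{t+1}=\{g\in C_t:\mathbb E[w_t(X)(Y-g(X))]=0\}$.
> 3. Let $g_{t+1}$ be the $L^2(P_X)$ projection of $g_t$ onto $C_{t+1}$.
>
> Let $a_T$ be the largest number with $\Lambda(a)\le R$. Output the average of $g_0,\dots,g_T$ with the weights of Lemma 2.

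*Proof.* **Upper bound.** Put $g_{T+1}=f^*$, $w_t=w(g_t)$ and $D_t=g_{t+1}-g_t$. The constraints make $w_0,\dots,w_T$ orthogonal, and $w_{T+1}=0$.

Each $C_t$ is closed and convex and contains $f^*$. For $t<T$ and $h\in C_{t+1}$, the projection satisfies $\langle D_t,h-g_{t+1}\rangle\ge0$. Taking $h=g_{t+2}$, and then taking $h=f^*$ and telescoping, gives
$$\langle D_t,D_{t+1}\rangle\ge0,\qquad \sum_{t=0}^T\|D_t\|_2^2\le R^2.$$

Let $u_t$ be the unit vector along $w_t-w_{t+1}=\mathbb E[D_t(X)\Phi(X)]$, or zero if this vector vanishes. Consecutive $u_t$ have nonpositive inner product, and all other pairs are orthogonal. The cross terms in the square below are therefore nonpositive in expectation, so
$$\sum_{t=0}^T\|w_t-w_{t+1}\|=\mathbb E\Big\langle\sum_tD_t(X)u_t,\Phi(X)\Big\rangle\le\Big(\mathbb E\Big\|\sum_tD_t(X)u_t\Big\|^2\Big)^{1/2}\le R.$$
The left side is $\Lambda(\|w_0\|,\dots,\|w_T\|)$. Hence $a_T$ exists and is at least $\|w_T\|$. Since $w$ is affine in the predictor, Lemma 2 bounds the output error by $H(a)\le R\kappa_T$.

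**Lower bound.** Let $a$ attain $\kappa_T$. Its entries are positive, and the numbers $m_i=(a_i^2+a_{i+1}^2)^{1/2}$ sum to one.

Take $\Omega=\{0,\dots,T\}\times\{0,1\}$, and call the first coordinate the *stage*. The cells of $\mathcal F_t$ are the individual points in stages below $t$, together with the tail $\{i\ge t\}$. With orthonormal $e_0,\dots,e_T$ and $e_{T+1}=0$, set $f=1/2$ and
$$\mu(i,y)=\frac{m_i}2,\quad p(i,y)=\frac12+R(2y-1),\quad \varphi(i,y)=(2y-1)\frac{a_ie_i-a_{i+1}e_{i+1}}{m_i}.$$
For the tail cell, $u_A(v)$ telescopes to $Ra_te_t$. For the other cells of $\mathcal F_t$, it lies in the span of $e_0,\dots,e_t$. These vectors are orthogonal to the features of all stages above $t$, so the template is opaque.

Let $c=\sum_ie_i/a_i$. Then $\langle c,\varphi\rangle$ vanishes below stage $T$ and equals $(2y-1)/m_T$ on stage $T$. For $\psi=(p-v)\langle c,\varphi\rangle$, we get $\bar\psi=(R/m_T)\mathbf 1\{i=T\}$. Lemma 1 yields $\langle c,w(G)\rangle=R$, and so $\gamma(G)\ge R/\|c\|=R\kappa_T$.

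**Estimates.** A constant vector $a$ gives the lower estimate of $\kappa_T$. For the upper estimate, use $\Lambda(a)\ge\sqrt2\sum_{t=1}^Ta_t$ and $H(a)\le T^{-3/2}\sum_{t=1}^Ta_t$. ∎

**Remark (One step).** Writing $r=a_1/(a_0^2+a_1^2)^{1/2}$ gives
$$\kappa_1=\max_{0\le r\le1}r\sqrt{\frac{1-r}{1+r}}=\Big(\frac{\sqrt5-1}2\Big)^{5/2}.$$
For $R=1/2$, the template consists of four points in the plane with the linear kernel. Every function of its first witness has error above $0.15$. The claim in [1] that one step suffices for linear kernels thus needs an additional hypothesis. Its derivation identifies the RKHS and $L^2(P_X)$ inner products, which requires isotropic features.

## 4 Multicalibration and Arbitrariness

Algorithm 1 averages predictors, which can destroy calibration. Selecting a calibrated predictor at random preserves calibration but introduces arbitrariness. We show that every method faster than $1/T$ must pay one of these two costs.

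**Theorem 2 (Three-way trade-off).** Consider score-free kernels and $T\ge1$.

(a) For every $T$-round learner, there is an instance with
$$\gamma(G)^2\Big(\mathrm{MSCE}(G)+\mathrm{Arb}(G)+\frac1{T+1}\Big)\ge\frac{2^{-22}}{(T+1)^3}.$$

(b) For each integer $1\le n\le T$, a $T$-round learner with $\mathrm{poly}(T)$ queries guarantees
$$\mathrm{MC}(G)\le\frac{10}{T\sqrt n},\qquad \mathrm{Arb}(G)\le\frac{6n}T,\qquad \mathrm{MSCE}(G)\le T^{-3/2},$$
with $\mathrm{Arb}(G)=0$ if $n=1$. The mean predictor $\bar g=\mathbb E[G\mid X]$ satisfies $\gamma(\bar g)=\gamma(G)$, $\mathrm{Arb}(\bar g)=0$ and $\mathrm{MSCE}(\bar g)\le6n/T$.

*Proof of (a).* Let $N=T+1$, and use the space and partitions from Theorem 1. Set
$$\mu(i,1)=\frac1{4N},\quad\mu(i,0)=\frac3{4N},\quad p(i,y)=y,\quad f=\frac14.$$
Let $\chi(1)=1$ and $\chi(0)=-1/3$. With further orthonormal vectors $e_i'$, define
$$\varphi(i,y)=\big(\chi(y)(e_i-e_{i+1})+e_i'\big)/\sqrt3.$$
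For the tail of $\mathcal F_t$, the vector $u_A(v)$ is a multiple of $\frac14e_t+(\frac14-v)\sum_{i\ge t}e_i'$. Its inner product with $\varphi$ is constant on the stages above $t$. For the other cells, the inner product vanishes there. The template is thus opaque.

Apply Lemma 1 with $\psi=\mathbf 1\{i=T\}\chi(y)v$, for which $\bar\psi=0$. Write
$$m_{iy}=\mathbb E[G\mid\pi(X)=(i,y)],\quad d_i=m_{i1}-m_{i0},\quad \varepsilon_i=\tfrac14m_{i1}+\tfrac34m_{i0}-\tfrac14.$$
The lemma gives $d_T=0$. With $d_{-1}=1$, expanding the witness gives
$$3N^2\gamma(G)^2=\frac1{16}\sum_{i=0}^T(d_{i-1}-d_i)^2+\sum_{i=0}^T\varepsilon_i^2.\tag{2}$$
If some $|\varepsilon_i|>1/32$, the claim follows from (2). Assume otherwise.

Let $r$ be the number of stages with $d_i\in[1/2,3/4]$. The sequence $(d_i)$ goes from $1$ to $0$, so it crosses this interval in at most $r+1$ steps. Cauchy–Schwarz and (2) give
$$\gamma(G)^2\ge\frac1{768N^2(r+1)}.\tag{3}$$

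We now bound $r$. Every stage has $m_{i0}\le3/8$. Each of the $r$ counted stages has $m_{i1}=\frac14+\varepsilon_i+\frac34d_i\in[\frac{19}{32},\frac{27}{32}]$. For $v\in[0,1]$,
$$
\begin{aligned}
-v\,\mathbf 1\{v\ge\tfrac12\}&\ge-32(v-m)^2&&\text{if }m\le\tfrac38,\\
(1-v)\mathbf 1\{v\ge\tfrac12\}&\ge\tfrac1{16}-32(v-m)^2&&\text{if }m\in[\tfrac{19}{32},\tfrac{27}{32}].
\end{aligned}
$$
The first inequality holds because $v/(v-3/8)^2\le32$ for $v\ge1/2$. The second holds because either $v\in[1/2,15/16]$ or $|v-m|\ge3/32$.

Apply these inequalities to $G'=\mathbb E[Y\mid G]$. The remaining points with $y=1$ contribute nonnegatively, so
$$0=\mathbb E[(Y-G')\mathbf 1\{G'\ge\tfrac12\}]\ge\frac r{64N}-32\,\mathbb E(G'-m_{\pi(X)})^2.$$
Since $\varphi$ is injective, $\mathrm{Arb}(G)=\mathbb E(G-m_{\pi(X)})^2$. The last expectation in the display is therefore at most $2(\mathrm{MSCE}(G)+\mathrm{Arb}(G))$. Hence $r\le4096N(\mathrm{MSCE}(G)+\mathrm{Arb}(G))$, and (3) proves the claim. ∎

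*Proof of (b).* Let $\ell(g)=\mathbb E(Y-g)^2$ and $\xi=T^{-3/2}$. Let $\Gamma$ be the grid of mesh $\xi^2/2$ in $[0,1]$. Rounding to $\Gamma$ increases $\ell$ by at most $\xi^2/2$. Denote by $V_t$ the span of the audit answers from the first $t$ rounds, and by $\Pi_t$ its orthogonal projector. Start with $h_0=f$.

**One round.** We first run standard boosting [3, 6] against the known space $V_t$. Round $h_t$ to a predictor $g$. Suppose there are tests $(c_v)_{v\in\Gamma}$, each in the unit ball of $V_t$ or equal to $\pm1$, with
$$\mathbb E[(Y-g(X))c_{g(X)}(X)]>\xi.$$
Add $\xi c_{g(x)}(x)$ to $g(x)$, clip to $[0,1]$, and round. This lowers $\ell$ by at least $\xi^2/2$, so after at most $2/\xi^2$ updates no such tests remain. Each check uses at most $|\Gamma|(\dim V_t+1)$ statistics and no audits. The resulting $g_t$ has $\ell(g_t)\le\ell(h_t)+\xi^2/2$.

Audit $g_t$ on each level set, obtaining vectors $w_{t,v}$. The stopping rule ensures $\sum_v\|\Pi_tw_{t,v}\|\le\xi$. Put
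$$z_{t,v}=(I-\Pi_t)w_{t,v},\quad a_t=\sum_v\|z_{t,v}\|,\quad\sigma_t^2=\mathbb E\|(\Pi_{t+1}-\Pi_t)\Phi(X)\|^2.$$
Then $\sum_t\sigma_t^2\le1$. On $\{g_t=v\}$, define $u(x)=z_{t,v}(x)/\|z_{t,v}\|$, with $0/0=0$ throughout. We have $\mathbb E[u(Y-g_t)]=a_t$ and $\mathbb Eu^2\le\sigma_t^2$. Thus $h_{t+1}=\mathrm{clip}(g_t+a_tu/\sigma_t^2)$ satisfies
$$\ell(h_{t+1})\le\ell(g_t)-a_t^2/\sigma_t^2.$$

**One block.** Run $\lfloor T/n\rfloor$ blocks of $n$ rounds. In a block $B$, let $J$ contain the $\lceil n/2\rceil$ indices with smallest $a_t$. Let $G_B=g_t(X)$ for a uniformly random $t\in J$, and let $\bar g_B$ be its mean. Compute $\hat g_B=\mathbb E[Y\mid\bar g_B]$, using at most $n|\Gamma|$ statistics. Replace the block's final $h$ by $\hat g_B$ if this lowers the loss.

Let $\Delta_B=\ell(h_{\rm start})-\ell(h_{\rm end})+n\xi^2/2$. The loss inequalities give
$$\sum_{t\in B}\frac{a_t^2}{\sigma_t^2}\le\Delta_B,\qquad \mathrm{Arb}(G_B)+\mathrm{MSCE}(\bar g_B)=\ell(G_B)-\ell(\hat g_B)\le\Delta_B.$$
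The identity uses that every $g_t$ is a function of $f(X)$ and $\Phi(X)$. For the same reason, $\mathrm{Arb}(\bar g_B)=0$.

**The output.** Since $\sum_B\Delta_B\le2$, some block satisfies
$$\Delta_B+\sum_{t\in B}\sigma_t^2\le3/\lfloor T/n\rfloor\le6n/T.$$
Output its $G=G_B$. Cauchy–Schwarz gives $\sum_{t\in B}a_t\le3n/T$, so $a_t\le6/T$ on $J$. The vectors $z_{t,v}$ from different rounds are orthogonal. Therefore, for $|\tau|\le1$,
$$\big\|\mathbb E[\tau(G)(Y-G)\Phi(X)]\big\|\le\xi+\frac6{T\sqrt{|J|}}\le\frac{10}{T\sqrt n}.$$
The stopping rule also gives $\mathbb E[\tau(G)(Y-G)]\le\xi$. This covers the constant test and bounds $\mathrm{MSCE}(G)$. Finally, $w(\bar g_B)=w(G)$, and $G=\bar g_B$ when $n=1$. ∎

**Corollary.** For $0\le s\le1$, the minimax multicalibration error of $T$-round learners that guarantee $\mathrm{Arb}\le s$ is $\Theta\big(1/(T\sqrt{1+sT})\big)$.

*Proof.* For the upper bound, take $n=\max\{1,\lfloor sT/6\rfloor\}$. On the instance from (a), either $\mathrm{MC}\ge1/(T+1)$, or $\mathrm{MSCE}\le1/(T+1)$ and (a) gives the required bound on $\gamma\le\mathrm{MC}$. ∎

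In particular, no alternation of KMAcc and isotonic calibration that ends with a calibrated predictor can guarantee error $o(1/T)$.

## 5 Outcome Indistinguishability in Hilbert Space

We now allow the kernel to depend on the prediction.

**Theorem 3 (Minimax kernel OI).** For $T\ge2$, the smallest worst-case error of a $T$-round learner lies between $T^{-7/6}/1100$ and $3\lfloor T/2\rfloor^{-7/6}$.

The constraint $\|\Phi(x,v)\|\le1$ provides a separate budget for each score $v$. A hard instance should therefore keep moving each individual's conditional risk to scores whose budget is unspent. Ours uses about $T^{2/3}$ scores, reached by occasional jumps.

### 5.1 Lower Bound: A Martingale That Never Returns

**The walk.** Let $M=\lceil8T^{1/3}\rceil$ and $L=M^2$. We construct $Z_0=0,Z_1,\dots,Z_{T+1}$ on the integer sites of $[-L,L]$. A site is *fresh* at time $t$ if it is not among $Z_0,\dots,Z_t$.

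Let $B_0$ be the sure event. For $t\ge1$, let $B_t$ be the event that at every time $j<t$ there are at least $2M$ fresh sites on each side of $Z_j$. Thus $B_t$ is determined at time $t-1$.

On $B_t$, let $d^+$ and $d^-$ be the distances from $Z_t$ to the $M$-th fresh site on its right and left. These sites exist because one step removes at most $M$ fresh sites from either side. Jump to $Z_t\pm d^\pm$ with respective probabilities $1/d^\pm\le1/M$, and otherwise stay. Off $B_t$, stay.

This is a martingale that never returns to a site it has left. For real $z$, write $u=|z-Z_t|$, and let $d$ be the jump length on the side of $z$. On $B_t$, direct calculation gives
$$N_t(z):=\mathbb E\big[|Z_{t+1}-z|\mid Z_0,\dots,Z_t\big]=u+2(1-u/d)_+\ge\max\{u,2\}.\tag{4}$$

**Lemma 3.** $\Pr(B_T)\ge0.9$.

*Proof.* Let $F_t$ be the sum of $|Z_t-a|$ over sites $a$ that are fresh at time $t$. A site that ceases to be fresh is at distance zero when it is removed. By (4), fewer than $2M$ terms increase in conditional expectation, each by at most $2$. Hence $\mathbb EF_T\le L(L+1)+4MT$.

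Let $K$ be the number of jumps by time $T$, so $\mathbb EK\le2T/M$. The identity $\sum_{a=-L}^L|Z_T-a|=L(L+1)+Z_T^2$ gives
$$F_T\ge L(L+1)+Z_T^2-2LK.$$
It follows that $\mathbb EZ_T^2\le8MT$.

If $\max_{t\le T}|Z_t|<L/2$ and $K\le L/4$, each side always has at least $L/4\ge2M$ fresh sites. By Doob's and Markov's inequalities, this fails with probability at most $32T/M^3+8T/M^3<0.1$. ∎

**The kernel.** Let $(\Omega,\mu)$ be the space of paths, with $\mathcal F_t$ determined by $Z_0,\dots,Z_t$. Set $p=(Z_{T+1}+L)/(2L)$ and $f=1/2$. Identify a score $v$ with $z=2Lv-L$. Define $\Psi_{-1}=0$ and
$$\Psi_t(z)=\begin{cases}\operatorname{sgn}(Z_{t+1}-z)/N_t(z)&\text{on }B_t,\\ \Psi_{t-1}(z)&\text{otherwise,}\end{cases}\qquad \varphi=\frac1{\sqrt{18}}\big(\Psi_t-\Psi_{t-1}\big)_{t=0}^T.$$

**The features have norm at most one.** Fix a path and $z$. While the walk rests at a site $a$, the denominator $N_t(z)$ is constant, and the numerator can change only at departure. So $(\Psi_t)$ splits into constant runs, at most two per visited site. By (4), the runs at $a$ have absolute value at most $1/\max\{|a-z|,2\}$. Each run enters at most two nonzero differences, and therefore
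$$\sum_t(\Psi_t-\Psi_{t-1})^2\le8\sum_{a\in\mathbb Z}\frac1{\max\{|a-z|,2\}^2}\le8\Big(2+\frac14\Big)=18.$$
The last step bounds the sum of a unimodal function by its integral plus its maximum.

**The template is opaque.** The variable $\Psi_t$ is $\mathcal F_{t+1}$-measurable. By the martingale property, for every $v$,
$$\mathbb E[(p-v)\Psi_t\mid\mathcal F_t]=\frac1{2L}\quad\text{on }B_t.\tag{5}$$
For $j\ge1$, the event $B_j\subseteq B_{j-1}$ is $\mathcal F_{j-1}$-measurable. Applying (5) at times $j$ and $j-1$ gives
$$\mathbb E[(p-v)(\Psi_j-\Psi_{j-1})\mid\mathcal F_{j-1}]=0.$$
Hence, for $A\in\mathcal F_t$, the vector $u_A(v)$ is supported on coordinates $0,\dots,t$. These coordinates of $\varphi$ are $\mathcal F_{t+1}$-measurable, as required.

**Every output has large error.** Take $\psi=(p-v)\Psi_T$. On $B_T$, equation (5) gives $\bar\psi=1/(2L)$. Off $B_T$, the walk has stopped and $\Psi_T$ has the sign of $p-v$, so $\bar\psi\ge0$.

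Test with the unit vector $(1,\dots,1)/\sqrt{T+1}$. Lemmas 1 and 3, together with $L\le81T^{2/3}$, give
$$\gamma(G)\ge\frac{0.9}{2L\sqrt{18(T+1)}}\ge\frac{T^{-7/6}}{1100}.\qquad∎$$

### 5.2 Upper Bound: Spreading Predictions While Keeping Calibration

Where the conditional risk moves little in a round, the witness is already small. Where it moves more, we use a form of randomized response to spread the prediction over many scores.

**The audits.** Let $n=\lfloor T/2\rfloor$ and $\eta=n^{-2/3}$. Let $\Gamma=\{0,\xi,2\xi,\dots,1\}$ with $\xi\le n^{-7/6}/6$. Define $V_t$ and $\Pi_t$ as before.

Choose successively finer finite partitions $\mathcal P_t$ of $\mathcal X$ such that, for each $v\in\Gamma$, the map $\Pi_t\Phi(\cdot,v)$ varies by at most $\xi$ on each cell. This is possible because these maps are known, bounded and finite-dimensional. In round $t+1$, audit every constant predictor $v\in\Gamma$ on every cell of $\mathcal P_t$.

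Consequently, if the conditional law of a $\Gamma$-valued predictor is $\mathcal P_t$-measurable on a union of cells, its witness on that union lies in $V_{t+1}$.

**The candidates.** For $t=0,2,\dots,2n-2$, write $g_j=\mathbb E[Y\mid\mathcal P_j]$ and put
$$D_t=g_{t+1}-g_t,\quad b_t=\mathbb E[|D_t|\mid\mathcal P_t],\quad\zeta_t=\tfrac12\big(\operatorname{sgn}D_t-\mathbb E[\operatorname{sgn}D_t\mid\mathcal P_t]\big).$$
On the *quiet* set $Q_t=\{b_t\le\eta\}$, let $U_t=g_t$. Elsewhere, draw $S\in[-1,1]$ with conditional density $(1+s\zeta_t(X))/2$, and let $U_t=g_t+Sb_t/2$.

Since $\mathbb E[\zeta_t\mid\mathcal P_t]=0$ and $\mathbb E[Y\zeta_t\mid\mathcal P_t]=b_t/2$, Bayes' rule gives
$$U_t=\mathbb E[Y\mid\mathcal P_t,U_t]=\mathbb E[g_{t+2}\mid\mathcal P_t,U_t].\tag{6}$$
In particular, $U_t\in[0,1]$ and $\|g_{t+2}-U_t\|_2\le\|g_{t+2}-g_t\|_2$. Round $U_t$ to $G_t\in\Gamma$. Off $Q_t$,
$$\Pr(G_t=v\mid X)\le2\xi/\eta.\tag{7}$$

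**Their witnesses.** Write $w(G_t)=w_t'+w_t''$ for the contributions from $Q_t$ and its complement. Then $w_t'\in V_{t+1}$ and $w_t''\in V_{t+2}$.

Any unit vector of $V_j$ is, on $\mathcal X\times\Gamma$, within $\xi$ of a function that is $\mathcal P_j$-measurable in $x$. Making this replacement and undoing the rounding in $Y-G_t$ costs at most $2\xi$. This gives three estimates.

First, (6) implies $\|\Pi_tw(G_t)\|\le2\xi$.

Second, testing $w_t'$ in $V_{t+1}$ lets us replace $Y$ by $g_{t+1}$. Thus
$$\|w_t'\|\le\mathbb E[\mathbf 1_{Q_t}|D_t|]+2\xi\le\eta+2\xi.$$

Third, let $e_t$ be the unit vector along $(\Pi_{t+2}-\Pi_t)w_t''$, or zero if this vector vanishes. Replacing $Y$ by $g_{t+2}$, and using Cauchy–Schwarz and (7), gives
$$\langle e_t,w_t''\rangle\le\|g_{t+2}-g_t\|_2\Big(\frac{2\xi}\eta\sum_{v\in\Gamma}\mathbb E\,e_t(X,v)^2\Big)^{1/2}+2\xi.$$

**The output.** For even $t$, the $e_t$ are orthogonal, so $\sum_te_t(x,v)^2\le1$. Also $\xi|\Gamma|\le2$, and the martingale increments satisfy $\sum_t\|g_{t+2}-g_t\|_2^2\le1/4$. The orthogonal vectors $z_t=(\Pi_{t+2}-\Pi_t)w(G_t)$ therefore satisfy
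$$\sum_t\|z_t\|\le n\eta+\eta^{-1/2}+4n\xi=2n^{1/3}+4n\xi.$$
The learner can compute their norms. Output the random mixture of the $G_t$ with the weights of Lemma 2. Its witness is the corresponding convex combination, so
$$\gamma(G)\le n^{-3/2}(2n^{1/3}+4n\xi)+2\xi\le3n^{-7/6}.\qquad∎$$

## 6 Discussion and Conclusion

Although the three fairness notions share one variational form, they have different limits under witness access. The quadratic program behind KMAcc becomes exactly optimal for multiaccuracy once it is iterated and averaged. Multicalibration reaches the same order only by giving identical individuals different predictions. General kernel OI cannot reach that order even with randomization.

**Limitations.** Our results concern population witnesses and the worst bounded kernel. They do not address sample complexity, and the lower bounds do not apply to methods that read and invert the Gram matrix. Particular kernels may permit faster rates, and our hard OI kernel is discontinuous in the score. The upper bound in Theorem 3 uses finite but very large batches, so it settles the number of rounds without giving an efficient algorithm.

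**Future directions.** Two questions remain open here: whether polynomially many audits per round suffice for the rate $T^{-7/6}$, and what the optimal rates are for the Gaussian kernel.
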